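\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pf}[1]{\noindent\textbf{Proof#1 :} }
\newcommand{\fin}{\hfill$\square$\medskip}

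\begin{document}

\title{A convolution theorem and an efficient predictor in functional linear regression with functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best possible limit law for the prediction error at a new random input in the model $Y=SX+\eps$, where $X$ and $Y$ lie in a Hilbert space. The noise is independent of $X$ and has finite variance; its law is otherwise arbitrary. The input has independent principal component scores with bounded moments of all orders, and its eigenvalues satisfy a weak separation condition. Suppose that the regression coefficients on the scores are drawn independently from $\cN(0,\varphi(j)Q)$, where $\varphi$ is regularly varying of index $-a$ and $S$ is almost surely Hilbert--Schmidt. We prove a convolution theorem at the optimal nonparametric rate: every limit law of every predictor has a Gaussian factor with covariance $V$. Up to an explicit constant, $V$ is the operator geometric mean, with weight $1/a$, of the inverse Fisher information of the noise and of $Q$. A single fully data-driven predictor has the limit law $\cN(0,V)$. For Gaussian inputs, this predictor is also exactly asymptotically minimax for all bounded, uniformly continuous, bowl-shaped losses at once, over classes defined by $(\varphi,Q)$ and over ellipsoids. Optimally tuned principal component regression can be inefficient by an arbitrary factor.
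\end{abstract}

\section{Introduction}

\subsection{The model}

In many regression problems the covariate and the response are both curves. The basic model for such data is
\[
Y(t)=\int_0^1\mathcal S(s,t)X(s)\,ds+\eps(t).
\]
We use its operator form
\begin{equation}\label{model}
Y=SX+\eps ,
\end{equation}
where $X$ and $\eps$ are independent centered elements of a real separable Hilbert space $H$, and $S$ is a Hilbert--Schmidt operator. We observe an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ and a further input $X_{n+1}$. A \emph{predictor} is any measurable function of these observations with values in $H$. Its target is $SX_{n+1}$.

Crambes and Mas (2013) studied principal component regression in this model. They gave its asymptotic mean square error and a minimax lower bound of the same order. They also proved that its error is asymptotically Gaussian in $H$, with the covariance of the noise, when enough components are kept for the bias to vanish. That choice gives up the optimal rate, and the limit is a property of one particular method.

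In a regular parametric model much more is known. By the convolution theorem of H\'ajek (1970), there is one Gaussian law that is a factor of the limit law of every regular estimator. An estimator that attains it is best for all bowl-shaped losses together. Such a theory is not usually expected at rates slower than $\sqrt n$, where the optimal procedure tends to depend on the loss. The purpose of this paper is to show that it exists for the predicted curve in (\ref{model}), to identify the efficient law, and to attain it.

We write $f\otimes g=\ip{g}{\cdot}f$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Self-adjoint operators are ordered as quadratic forms, and $A_+$ is the positive part of $A$. We denote by $\cG_A$ a random element with law $\cN(0,A)$. Let $\Gamma_\eps=\E(\eps\otimes\eps)$, and let $\Gamma=\E(X\otimes X)$ have eigenelements $(\lambda_j,e_j)$. Then
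\[
X=\sum_j\sqrt{\lambda_j}\,\xi_je_j,\qquad SX=\sum_j\xi_j\theta_j,\qquad \theta_j=\sqrt{\lambda_j}\,Se_j\in H .
\]
We set $\|A\|_\Gamma=\|A\Gamma^{1/2}\|_2$, so that $\|A\|_\Gamma^2=\E\|AX\|^2$. Finally, $(v_l)$ is any fixed orthonormal basis of $H$, and $P_d$ is the projection on $v_1,\dots,v_d$.

\subsection{Estimation}

Given a sample, let $\widehat\Gamma$ and $\widehat\Delta$ be the averages of $X_i\otimes X_i$ and $Y_i\otimes X_i$. Let $(\widehat\lambda_j,\widehat e_j)$ be the eigenelements of $\widehat\Gamma$. The principal component estimate is
\[
\widehat S_k=\widehat\Delta\,\Gamma_k^\dag,\qquad \Gamma_k^\dag=\sum_{j\le k,\ \widehat\lambda_j>0}\widehat\lambda_j^{-1}\,\widehat e_j\otimes\widehat e_j .
\]
The projections on the first $k$ eigenvectors of $\Gamma$ and $\widehat\Gamma$ are $\Pi_k$ and $\widehat\Pi_k$.

Two observations guide what follows. First, at a random input the truncation bias $\sum_{j>k}\xi_j\theta_j$ is itself a sum of independent centered terms. It need not be made negligible for the error to be nearly Gaussian. Second, $\widehat S_k$ keeps or discards each $\theta_j$ as a whole. But $\theta_j$ is a curve, and a part of it that is hidden by the noise may be inferred from another part that is not. The weights should therefore be operators on the output space. We shall learn them by a small least squares problem on held-out data.

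\subsection{Fisher information and operator means}

The noise has no density in general, so we use a variational definition of information, as in Huber (1981). Enumerate as $\psi_1,\psi_2,\dots$ the following functions on $H$: the constant $1$, the coordinates $\ip{\cdot}{v_l}$, and $\cos\ip{\cdot}{w}$, $\sin\ip{\cdot}{w}$, where $w$ is a finite rational combination of the $v_l$. Let $\cF$ be their linear span. Its elements have bounded first and second derivatives. By uniqueness of Fourier transforms, $\cF$ is dense in the $L^2$ space of the law of $\eps$. For $w$ in the span of the $v_l$, set
\begin{equation}\label{J}
\ip{Jw}{w}=\inf\{\E f(\eps)^2:\ f\in\cF,\ \E\nabla f(\eps)=w\}.
\end{equation}
This is the squared $L^2$ distance from $\ip{\cdot}{w}$ to the subspace $\{f\in\cF:\E\nabla f(\eps)=0\}$. It is therefore a quadratic form, and it defines an operator with $0\le J\le\Gamma_\eps$. For Gaussian noise, $\ip{\cdot}{w}$ is orthogonal to that subspace by Gaussian integration by parts, so $J=\Gamma_\eps$.

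For a positive operator $A$, put $\cI_A(h)=\sup_w\{2\ip wh-\ip{Aw}w\}$. This equals $\|A^{-1/2}h\|^2$ on $\ran A^{1/2}$ and is infinite elsewhere. From (\ref{J}),
\[
\cI_J(h)=\sup_{f\in\cF}\{2\E\ip{\nabla f(\eps)}h-\E f(\eps)^2\}.
\]
By the Riesz theorem, $\cI_J(h)$ is finite if and only if there is a square integrable \emph{score} $\rho_h$ such that
\begin{equation}\label{score}
\E\ip{\nabla f(\eps)}h=\E f(\eps)\rho_h(\eps),\qquad f\in\cF .
\end{equation}
The score is unique, centered and linear in $h$, and $\E\rho_h(\eps)^2=\cI_J(h)$. Thus $\cI_J(h)$ is the Fisher information for a shift of the noise in the direction $h$, and we call $J$ the \emph{inverse Fisher information}. By dominated convergence, (\ref{score}) is equivalent to the same identity for all functions $e^{\iota\ip{\cdot}{w}}$, $w\in H$, where $\iota^2=-1$. So $J$ does not depend on the basis. See Bogachev (2010) for this notion of differentiable measure.

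The \emph{parallel sum} $A:B$ of two positive operators (Fillmore and Williams, 1971; Anderson and Trapp, 1975) is the positive operator given by
\begin{equation}\label{par}
\ip{(A:B)u}u=\inf_w\{\ip{Aw}w+\ip{B(u-w)}{u-w}\}.
\end{equation}
It is increasing in each argument, it is bounded by $A$ and by $B$, and $(tA):(tB)=t(A:B)$. It follows at once from (\ref{par}) that
\begin{equation}\label{add}
\cI_{A:B}=\cI_A+\cI_B .
\end{equation}
The \emph{weighted geometric mean} (Kubo and Ando, 1980) of invertible positive operators is
\[
A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.
\]
In general it is the decreasing limit of $(A+\eta I)\#_t(B+\eta I)$ as $\eta\downarrow0$. When $A$ and $B$ commute it equals $A^{1-t}B^t$.

\subsection{Assumptions}\label{assumptions}

\textbf{Assumption on the noise.} The noise is independent of $X$, centered, and $\E\|\eps\|^2<\infty$.

\medskip\noindent\textbf{Moment assumptions on $X$.} The scores $\xi_j$ are independent and centered, with unit variance, and $\sup_j\E|\xi_j|^p<\infty$ for every $p$.

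\medskip\noindent\textbf{Assumptions on the spectrum of $\Gamma$.} The operator $\Gamma$ is injective, its eigenvalues are nonincreasing and summable, and
\begin{equation}\label{sep}
\limsup_{k\to\infty}\lambda_{\lceil ck\rceil}/\lambda_k<1\quad\text{for every }c>1 .
\end{equation}
Multiple eigenvalues are allowed. Condition (\ref{sep}) holds if $(\lambda_j)$ is regularly varying. It also holds if $j\lambda_j$ is eventually nonincreasing, which is the inequality used by Crambes and Mas.

\medskip\noindent\textbf{Assumptions on $S$.} Regularity is measured by a positive sequence $\varphi$, regularly varying of index $-a<-1$, such that $k\varphi(k)=O(\lambda_k)$. This confines us to polynomial scales and excludes exponentially decaying eigenvalues. The critical dimension $k_n$ and the rate $r_n$ are defined by
\[
n\varphi(k_n)\to1,\qquad r_n^2=k_n/n .
\]
We use the classes
\begin{align*}
\cT(\varphi,L)&=\Big\{S:\ \|S\|_2^2\le L,\ \ \sum_{j>k}\|\theta_j\|^2\le Lk\varphi(k)\text{ for all }k\ge1\Big\},\\
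\cE(\varphi,L)&=\Big\{S:\ \sum_j\frac{\|\theta_j\|^2}{j\varphi(j)}\le L\Big\}.
\end{align*}
For $\varphi(j)=j^{-a}$, the second is a Sobolev ellipsoid. For regularly varying eigenvalues and $\varphi(j)=\lambda_j/j$, it is the ball $\|S\|_2^2\le L$.

Crambes and Mas bound $\|\theta_j\|^2$ by a multiple of $\varphi(j)$. To describe the directions of the $\theta_j$ as well as their size, we replace that multiple by a positive trace class operator $Q$, and impose the bound on average only. Let $\cL(\varphi,Q,L)$ be the set of $S\in\cT(\varphi,L)$ such that
\begin{equation}\label{class}
\sum_{l<j\le k}\frac{\theta_j\otimes\theta_j}{\varphi(j)}\le(k-l)\,Q+Lk^{3/4}I,\qquad 0\le l<k .
\end{equation}
Let $\mu$ be the law of $S$ under which the $\theta_j$ are independent $\cN(0,\varphi(j)Q)$. It plays the part of Lebesgue measure in the parametric theory. \emph{In every statement involving $Q$ we assume that} $\sum_j\varphi(j)/\lambda_j<\infty$. Then $\mu(\cL(\varphi,Q,L))\to1$ as $L\to\infty$, by Lemma \ref{typical} below.

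\section{Asymptotic results}

We first define the predictor. It does not use $\varphi$, $Q$, $L$, $\Gamma$, the law of the noise or a loss function.

\begin{definition}\label{def}
Let $m=\lceil\log n\rceil$ and $N=\lfloor n/m\rfloor$. Split the sample into three parts, of sizes $N$, $n_1=n-2N$ and $N$.
\begin{enumerate}
\item On the first part, compute the ridge estimate $\bar S=\widehat\Delta(\widehat\Gamma+N^{-1/2}I)^{-1}$.
\item On the second part, for each $k\le n$ of the form $\lceil(1+1/m)^s\rceil$, $s\in\mathbb N$, compute $\widehat S_k$ and the vectors
\[
\beta_k(z)=\Gamma_k^\dag\,\frac1{n_1}\sum_iz_iX_i .
\]
Here $(z_i)$ is any of the $3m$ real sequences
\[
\ip{Y_i}{v_l},\qquad \ip{\bar SX_i}{v_l},\qquad \psi_l(Y_i-\bar SX_i),\qquad l\le m .
\]
Let $\cA$ be the linear span of all the operators $\widehat S_k$ and $v_{l'}\otimes\beta_k(z)$, $l'\le m$.
\item On the third part, let $\widetilde S_n$ minimize $\sum_i\|Y_i-AX_i\|^2$ over $A\in\cA$.
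\end{enumerate}
Ties are broken measurably. The predictor is $\widetilde Y_{n+1}=\widetilde S_nX_{n+1}$.
\end{definition}

The assumptions of subsection \ref{assumptions} are in force from now on. The central object is the trace class operator
\begin{equation}\label{V}
V=\int_0^\infty J:(x^{-a}Q)\,dx .
\end{equation}

\begin{proposition}\label{mean}
We have
\[
V=\frac{\pi/a}{\sin(\pi/a)}\ J\,\#_{1/a}\,Q .
\]
Moreover, $V=0$ if and only if $\ran J^{1/2}\cap\ran Q^{1/2}=\{0\}$.
\end{proposition}

\subsection{Prediction error and optimality}

Given the sample, the normalized error $r_n^{-1}(\widetilde Y_{n+1}-SX_{n+1})$ is centered, with covariance
\[
\cV_n=r_n^{-2}(\widetilde S_n-S)\Gamma(\widetilde S_n-S)^* .
\]
This operator contains the bias as well as the variance. Our first result bounds it in all directions at once.

\begin{theorem}\label{TH1}
For all $L>0$ and $\eta>0$,
\[
\sup_{S\in\cL(\varphi,Q,L)}\PP_S\big(\tr(\cV_n-V)_+>\eta\big)\to0 .
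\]
If $J=0$, then $\tr\cV_n\to0$ in probability, uniformly over $\cT(\varphi,L)$.
\end{theorem}

A loss $\ell:H\to[0,\infty)$ is \emph{bowl-shaped} if its sublevel sets are closed, convex and symmetric. For a predictor $\widehat Y$ and a class $\mathcal C$, put
\[
\mathcal R_n(\widehat Y,\mathcal C)=\sup_{S\in\mathcal C}\E_S\,\ell\big(r_n^{-1}(\widehat Y-SX_{n+1})\big).
\]
A \emph{profile} is a step function $q$ with compact support in $(0,\infty)$, whose values are positive trace class operators. We set $V(q)=\int_0^\infty J:q(x)\,dx$.

\begin{theorem}\label{TH2}
Let $X$ be Gaussian. Let $\ell$ be bowl-shaped, bounded and uniformly continuous. In each of the cases below, $\inf_{\widehat Y}\mathcal R_n(\widehat Y,\mathcal C)$ and $\mathcal R_n(\widetilde Y_{n+1},\mathcal C)$ converge to the same limit.
\begin{enumerate}
\item[(i)] If $\mathcal C=\cL(\varphi,Q,L)$, with $L$ so large that $\mu(\mathcal C)>0$, the limit is $\E\ell(\cG_V)$.
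\item[(ii)] If $\mathcal C=\cE(\varphi,L)$, the limit is
\[
\sup\Big\{\E\ell(\cG_{V(q)}):\ q\text{ a profile},\ \int_0^\infty x^{a-1}\tr q(x)\,dx\le L\Big\}.
\]
\end{enumerate}
The lower bounds also hold when $X$ is not Gaussian.
\end{theorem}

In (ii) the least favourable profiles may depend on the loss, but the predictor does not.

\begin{remark}\label{pcr}
Let $k\sim xk_n$. For $\mu$-almost every $S$, the normalized error covariance of $\widehat S_k$ converges in probability, in each direction, to
\[
x\,\Gamma_\eps+\frac{x^{1-a}}{a-1}\,Q .
\]
This is the computation of Step 3 in the proof of Proposition \ref{upper}, with a single block. So principal component regression produces an arithmetic mean, where the efficient predictor produces a geometric one. The best $x$ gives the trace $\frac a{a-1}(\tr\Gamma_\eps)^{1-1/a}(\tr Q)^{1/a}$. Take Gaussian noise with $\Gamma_\eps=\mathrm{diag}(1,t)$, and $Q=\mathrm{diag}(t,1)$. As $t\to0$ this trace stays above $1$, whereas $\tr V\to0$.
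\end{remark}

\begin{remark}
Let $X$ be a Brownian motion on $[0,1]$. Then $\lambda_j=\omega_j^{-2}$ and $e_j(s)=\sqrt2\sin\omega_js$, with $\omega_j=(j-\frac12)\pi$. Suppose that $s\mapsto\mathcal S(s,\cdot)$ is continuously differentiable in $L^2$, and that $g=\mathcal S(0,\cdot)\ne0$. Integration by parts gives $\theta_j=\sqrt2\,\omega_j^{-2}(g+g_j)$ with $\sum\|g_j\|^2<\infty$. Hence $S\in\cL(\varphi,g\otimes g,L)$ for $\varphi(j)=2\omega_j^{-4}$ and some $L$. By (\ref{add}),
\[
V=\frac{\pi}{2\sqrt2}\ \cI_J(g)^{-3/4}\,g\otimes g .
\]
If the noise is Gaussian and $g$ lies outside its Cameron--Martin space, then $V=0$. The squared error of $\widetilde Y_{n+1}$ is then $o_P(n^{-3/4})$, while the formula of Crambes and Mas gives the order $n^{-3/4}$ for the best $\widehat S_k$.
\end{remark}

\subsection{Weak convergence}

We begin with the bound that no predictor can pass. It applies even to predictors that know $\varphi$, $Q$ and the laws of $X$ and $\eps$. For a probability $\mu'$, we write $\PP_{\mu'}$ for the joint law when $S$ is drawn from $\mu'$, independently of the inputs and the noise.

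\begin{theorem}[Convolution theorem]\label{TH3}
Let $\widehat Y_{n+1}$ be any sequence of predictors, and put $Z_n=r_n^{-1}(\widehat Y_{n+1}-SX_{n+1})$. Let $\mu'$ be any probability absolutely continuous with respect to $\mu$.
\begin{enumerate}
\item[(i)] Every weak limit point of $(Z_n)$ under $\PP_{\mu'}$ has the form $\cN(0,V)*\nu$, where $\nu$ is a probability on $H$.
\item[(ii)] For every bowl-shaped $\ell$, $\liminf_n\E_{\mu'}\ell(Z_n)\ge\E\ell(\cG_V)$.
\end{enumerate}
\end{theorem}

Conditioning $\mu$ on a set gives statements about fixed operators $S$. If $Z_n$ has the same limit law for all $S$ in a set of positive $\mu$-measure, that law has the factor $\cN(0,V)$. Likewise, the set of $S$ at which $\limsup_n\E_S\ell(Z_n)<\E\ell(\cG_V)$ is $\mu$-null.

\begin{theorem}\label{TH4}
Under $\PP_{\mu'}$, for every $\mu'$ absolutely continuous with respect to $\mu$,
\[
\sqrt{\frac n{k_n}}\,\big(\widetilde Y_{n+1}-SX_{n+1}\big)\overset{w}{\to}\cG_V\quad\text{in }H .
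\]
\end{theorem}

Neither the input nor the noise has to be Gaussian in these two theorems. Together with Proposition \ref{mean}, they tell us exactly when the usual rate can be beaten.

\begin{corollary}
A predictor with error $o_P(r_n)$ under $\PP_\mu$ exists if and only if the noise has infinite Fisher information in every nonzero direction of $\ran Q^{1/2}$.
\end{corollary}

\begin{remark}
Simple functional noises can have $J=0$. Take $\eps(t)=\mathbf 1_{\{U\le t\}}-t$ in $L^2([0,1])$, with $U$ uniform. For $h\ne0$, almost surely $\eps+h$ is not a function of this form. By (\ref{shift}) below, no nonzero direction has a score. So $J=0$, and the last statement of Theorem \ref{TH1} applies.
\end{remark}

\subsection{Comparison with existing results - Conclusion}

The central limit theorem at a random input is due to Cardot, Mas and Sarda (2007) for real outputs and to Crambes and Mas (2013) for functional outputs. Later work on model (\ref{model}) includes the rates of Lian (2015), Imaizumi and Kato (2018) and Mollenhauer, M\"ucke and Sullivan (2022), and the inference procedures of Dette and Tang (2024). For Sobolev operator norms, Chen and Sanz-Alonso (2026) obtain minimax rates, and Chen, Li and Sanz-Alonso (2026) adapt to them up to logarithms. These results concern rates or the limit laws of given estimates. We know of no earlier convolution theorem or efficient limit law for the predicted curve. The idea that bias acts as a variance once the evaluation point is averaged appears in Nychka (1988).

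Exact constants for quadratic loss begin with Pinsker (1980), and blockwise adaptation with Efromovich and Pinsker (1984). Meister (2011) obtained exact constants in functional regression with real outputs. Efromovich (1996) showed how Fisher information enters Pinsker's constant. The closest work to ours is Matsuda (2022). In a Gaussian sequence model with outputs of fixed finite dimension and white noise, he proves that blockwise Efron--Morris shrinkage is sharply adaptive for all quadratic losses, each over an associated ellipsoid. The matrix risk of his block oracle is a parallel sum. Here the outputs are infinite-dimensional, the input covariance and the noise law are unknown, and the optimality concerns the whole law of the error.

Several tools are borrowed. Theorem \ref{TH3} has the form of Le Cam's almost everywhere convolution theorem; see van der Vaart (1998, Chapter 8). Its proof adds the information of the prior to that of the data, as in the van Trees inequality (Gill and Levit, 1995), but along a direction that depends on $X_{n+1}$. The predictor combines linear aggregation (Nemirovski, 2000) with adaptation to an unknown error law (Bickel, 1982) through many functions of the residuals (Newey, 1988). Relative perturbation bounds for principal component regression, in the spirit of Lemma \ref{pca}, are in Wahl (2018). The case $V=0$ is a regression counterpart of the near perfect classification of Delaigle and Hall (2012).

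Some questions remain. We do not estimate $V$, which would be needed to turn Theorem \ref{TH4} into confidence sets. We do not find the exact rate when $V=0$. For non-Gaussian inputs, Theorem \ref{TH1} is uniform in $S$, but the limit law of Theorem \ref{TH4} is averaged over $S$. Finally, our upper bounds hold in probability or for bounded losses.

\section{Mathematical derivations}

The letter $C$ denotes constants that do not depend on $n$. We use the following facts on regular variation (Bingham, Goldie and Teugels, 1987, Chapter 1): $k_n=n^{1/a+o(1)}$,
\begin{equation}\label{rv}
n\varphi(\lfloor xk_n\rfloor)\to x^{-a}\quad\text{locally uniformly on }(0,\infty),
\end{equation}
$\sum_{j>k}\varphi(j)\sim k\varphi(k)/(a-1)$, and $\sup_{j\ge k}j\varphi(j)\le Ck\varphi(k)$. In particular $\cE(\varphi,L)\subset\cT(\varphi,CL)$. Independence of the scores gives
\begin{equation}\label{four}
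\E\|AX\|^4\le C\|A\|_\Gamma^4 .
\end{equation}
A profile is written $q=Q_b$ on $(x_{b-1},x_b]$, $1\le b\le M$, where $0<x_0<\dots<x_M$. We set
\[
s_b=x_b-x_{b-1},\qquad B_b=\{j:\ x_{b-1}k_n<j\le x_bk_n\},
\]
so that $V(q)=\sum_bs_b\,(J:Q_b)$.

\subsection{Preliminary material}

\begin{lemma}\label{typical}
We have $\mu(\cL(\varphi,Q,L))\to1$ as $L\to\infty$.
\end{lemma}

\pf{} Under $\mu$, the $g_j=\theta_j/\sqrt{\varphi(j)}$ are i.i.d.\ $\cN(0,Q)$, and $\E\|S\|_2^2=\tr Q\sum_j\varphi(j)/\lambda_j<\infty$. Almost surely $\sum_{j\le k}\|g_j\|^2=O(k)$. Summing over dyadic blocks, on which $\varphi$ varies by a bounded factor, gives $\sum_{j>k}\|\theta_j\|^2=O(k\varphi(k))$. The series $\sum_jj^{-3/4}(g_j\otimes g_j-Q)$ is an $L^2$-bounded martingale for the Hilbert--Schmidt norm. By Kronecker's lemma, $\|\sum_{j\le k}(g_j\otimes g_j-Q)\|_2=o(k^{3/4})$ almost surely. So almost every $S$ belongs to one of the classes, and these increase with $L$. \fin

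The next two lemmas serve for the lower bounds.

\begin{lemma}\label{ibp}
Let $\omega$ be a random element of a separable Hilbert space, $h$ a vector, and $\Lambda$ an integrable function of $\omega$. Suppose that $\E[e^{\iota\ip w\omega}\Lambda]=\iota\ip wh\,\E e^{\iota\ip w\omega}$ for all $w$. Then, for bounded Borel $F$,
\begin{equation}\label{shift}
\E F(\omega+th)-\E F(\omega)=\int_0^t\E[F(\omega+sh)\Lambda]\,ds .
\end{equation}
If moreover $t\mapsto F(y+th)$ is $C^1$ for all $y$, with a uniformly bounded derivative, then $\E\,\partial_hF(\omega)=\E[F(\omega)\Lambda]$.
\end{lemma}

\pf{} Each side of (\ref{shift}) integrates $F$ against a finite signed measure. By hypothesis the two measures have the same Fourier transform, so they are equal. For the last claim, divide by $t$ and let $t\to0$, using dominated convergence. \fin

No regularity of $F$ is needed in directions other than $h$. This will let us handle arbitrary predictors.

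Let $A$ be positive and trace class. We say that a sequence $(Z_n)$ in $H$ \emph{has the factor} $A$ if the following holds. For every $d$ and every continuous linear $T:H\to\R^d$, each vague limit point of the laws of $TZ_n$ equals $\cN(0,TAT^*)*\nu$ for some measure $\nu$ of mass at most one.

\begin{lemma}\label{factor}
If $(Z_n)$ has the factor $A$, then each of its weak limit points is $\cN(0,A)*\nu$ for a probability $\nu$ on $H$. Moreover $\liminf_n\E\ell(Z_n)\ge\E\ell(\cG_A)$ for every bowl-shaped $\ell$.
\end{lemma}

\pf{} Let $Z$ be a weak limit point. The law of $P_dZ$ is $\cN(0,P_dAP_d)*\nu_d$. The probabilities $\nu_d$ are unique, because a Gaussian characteristic function does not vanish. They are therefore consistent, and they define a random sequence $Z'$, which we take independent of $\cG_A$. The sequence $\cG_A+Z'$ has the law of $Z$, so $Z'\in H$ almost surely.

A nonempty closed convex symmetric set $K$ is a countable intersection of slabs $\{|\ip\cdot{u_p}|\le1\}$. Let $T=(\ip\cdot{u_p})_{p\le d}$. By Anderson (1955), translating a symmetric convex set cannot increase its mass under a centered Gaussian law. As the cube is compact,
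\[
\limsup_n\PP(Z_n\in K)\le\limsup_n\PP(TZ_n\in[-1,1]^d)\le\PP(T\cG_A\in[-1,1]^d).
\]
The right side tends to $\PP(\cG_A\in K)$ as $d\to\infty$. Now apply Fatou's lemma to $\E\ell(Z_n)=\int_0^\infty\PP(\ell(Z_n)>t)\,dt$. \fin

In the rest of this subsection, $S=S_n$ is any sequence in $\cT(\varphi,L)$. Empirical operators refer to the second part of the sample unless stated otherwise. We call $x>0$ \emph{regular} if
\[
\lim_{\eta\to0}\ \limsup_n\ r_n^{-2}\sum_{|j/k_n-x|\le\eta}\|\theta_j\|^2=0 .
\]

\begin{lemma}\label{pca}
Let $k/k_n\to x>0$ and $R_k=(\Gamma_k^\dag)^{1/2}$. Then $\PP(\widehat\lambda_k>0)\to1$ and
\begin{equation}\label{iso}
\|R_k\Gamma R_k-\widehat\Pi_k\|_\infty=o_P(1).
\end{equation}
If $x$ is regular, then $\|S(\widehat\Pi_k-\Pi_k)\|_\Gamma=o_P(r_n)$.
\end{lemma}

\pf{} Put $\lambda=\lambda_k$, $\Gamma_\lambda=\Gamma+\lambda I$ and $\delta=\|\Gamma_\lambda^{-1/2}(\widehat\Gamma-\Gamma)\Gamma_\lambda^{-1/2}\|_\infty$. The inequality of Rudelson (1999) states that, for at most $n$ fixed vectors and independent random signs,
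\[
\E\Big\|\sum\pm\,y_i\otimes y_i\Big\|_\infty\le C\sqrt{\log n}\ \max_i\|y_i\|\ \Big\|\sum y_i\otimes y_i\Big\|_\infty^{1/2}.
\]
Apply it to $y_i=\Gamma_\lambda^{-1/2}X_i$ after symmetrization. This gives $\E\delta\le\alpha(1+\E\delta)^{1/2}$, where
\[
\alpha^2=\frac{C\log n\ \E\max_i\|X_i\|^2}{n\lambda}=\frac{n^{o(1)}}{n\lambda},
\]
because $\|X\|$ has moments of all orders. Since $k\varphi(k)=O(\lambda_k)$, we have $n\lambda\ge k_n/C$. Hence
\begin{equation}\label{delta}
\delta=o_P(1),\qquad\delta\sqrt\lambda=o_P(r_n).
\end{equation}

We work on the event that $\delta$ is small. Then $(1-\delta)\Gamma_\lambda\le\widehat\Gamma+\lambda I\le(1+\delta)\Gamma_\lambda$. The min-max principle gives $|\widehat\lambda_k-\lambda|\le2\delta\lambda$, and so
\begin{equation}\label{two}
\|\Gamma_\lambda^{1/2}R_k\|_\infty\le C,\qquad\|\Gamma_\lambda^{1/2}(I-\widehat\Pi_k)\|_\infty\le C\sqrt\lambda .
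\end{equation}
As $R_k\widehat\Gamma R_k=\widehat\Pi_k$, the first bound proves (\ref{iso}).

Fix $c\in(1,2]$. Let $\Pi^+$ and $\Pi^-$ be the spectral projections of $\Gamma$ on $[c\lambda,\infty)$ and $[0,\lambda/c]$, and let $\Pi^0=I-\Pi^+-\Pi^-$. The operators $A=(I-\widehat\Pi_k)\Pi^+$ and $A'=\Pi^-\widehat\Gamma R_k$ satisfy
\begin{align*}
A&=\widehat\Gamma A\,\Gamma^{-1}\Pi^++(I-\widehat\Pi_k)(\Gamma-\widehat\Gamma)\Gamma^{-1}\Pi^+,\\
A'&=\Gamma A'\,\Gamma_k^\dag+\Pi^-(\widehat\Gamma-\Gamma)R_k .
\end{align*}
By (\ref{two}),
\[
\|A\|_\infty\le\frac{1+2\delta}c\|A\|_\infty+C\delta,\qquad
\|A'\|_\infty\le\frac{\|A'\|_\infty}{c(1-2\delta)}+C\delta\sqrt\lambda .
\]
So $\|A\|_\infty\le C_c\delta$ and $\|A'\|_\infty\le C_c\delta\sqrt\lambda$ for small $\delta$.

Put $\Omega=(\widehat\Pi_k-\Pi_k)\Gamma^{1/2}$. Then $\Pi^+\Omega=-A^*(I-\widehat\Pi_k)\Gamma^{1/2}$ and $\Pi^-\Omega=A'R_k\Gamma^{1/2}$. Both have norm at most $C_c\delta\sqrt\lambda$. Also $\|\Omega\|_\infty\le C\sqrt\lambda$ by (\ref{two}). Therefore
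\[
\|S\Omega\|_2\le C_c\|S\|_2\,\delta\sqrt\lambda+C\Big(\sum_{\lambda/c<\lambda_j<c\lambda}\|\theta_j\|^2\Big)^{1/2},
\]
where the last constant does not depend on $c$. The first term is $o_P(r_n)$ by (\ref{delta}). Given $\eta>0$, condition (\ref{sep}) provides $c$ such that the last sum involves only indices with $|j/k_n-x|\le\eta$, for large $n$. The regularity of $x$ concludes the proof. \fin

\begin{lemma}\label{ls}
Let $S^\natural$ be the orthogonal projection of $S$ on $\cA$ for the norm $\|\cdot\|_\Gamma$. Then
\[
\|\bar S-S\|_\Gamma^2=O_P(N^{-1/2}),\qquad\|\widetilde S_n-S^\natural\|_\Gamma=o_P(r_n).
\]
Let $P$ be $I-P_d$ with $d\le m$, or $u\otimes u$ for a unit vector $u\in\ran P_m$. Then
\begin{equation}\label{oracle}
\|P(S^\natural-S)\|_\Gamma\le\|P(A-S)\|_\Gamma\quad\text{for all }A\in\cA .
\end{equation}
\end{lemma}

\pf{} On the first part of the sample, let $t=N^{-1/2}$ and let $U$ be the average of $\eps_i\otimes X_i$. Then $\bar S-S=(U-tS)(\widehat\Gamma+tI)^{-1}$. Both $\|U\|_2$ and $\|\widehat\Gamma-\Gamma\|_2$ are $O_P(t)$. So $\|(\widehat\Gamma+tI)^{-1/2}\Gamma^{1/2}\|_\infty=O_P(1)$, and $\|\bar S-S\|_\Gamma=O_P(t^{1/2})$.

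Now condition on the first two parts. Let $A_1,\dots,A_p$ be an orthonormal basis of $\cA$; here $p\le Cm^4$. By (\ref{four}), its empirical Gram matrix on the third part is within $O_P(p/\sqrt N)=o_P(1)$ of the identity. The variables $\ip{A_sX}{Y-S^\natural X}$ are centered, with second moment at most $C(\tr\Gamma_\eps+\|S\|_\Gamma^2)$. The normal equations give $\|\widetilde S_n-S^\natural\|_\Gamma^2=O_P(p/N)=o_P(r_n^2)$.

Finally, $A\mapsto PA$ is an orthogonal projection for $\|\cdot\|_\Gamma$. It maps $\cA$ into itself, because $(u\otimes u)\widehat S_k=u\otimes\beta_k(\ip Yu)$. It therefore commutes with the projection on $\cA$. So $PS^\natural$ is the projection of $PS$ on $\cA$, which gives (\ref{oracle}). \fin

\subsection{Proofs of the main results}

The theorems follow from two propositions, a lower and an upper bound, in which the same operator $V(q)$ appears.

\begin{proposition}\label{lower}
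Let $q$ be a profile. For each $n$, let $S$ be random, independent of the inputs and the noise, with
\[
\theta_j=\theta_j^0+n^{-1/2}g_j\quad(j\in B_b,\ 1\le b\le M),\qquad\theta_j=\theta_j^0\quad\text{otherwise}.
\]
Assume that the $g_j\sim\cN(0,Q_b)$ are independent of one another and of $(\theta_j^0)$. Then, for any predictors, $Z_n=r_n^{-1}(\widehat Y_{n+1}-SX_{n+1})$ has the factor $V(q)$.
\end{proposition}

\pf{} Let $T=(\ip\cdot{u_p})_{p\le d}$ and $W=TV(q)T^*$. We move $S$ and the noise together, in such a way that the observations stay fixed while the target moves.

\emph{Step 1: the directions.} Put $h_{bp}=(J:Q_b)u_p$. For $h=(J:Q_b)u$, identity (\ref{add}) gives
\[
\cI_J(h)+\cI_{Q_b}(h)=\ip{(J:Q_b)u}u .
\]
So $h_{bp}$ has a score $\rho_{bp}$ for the law of $\eps$, and a score $\gamma_{bp}$ for $\cN(0,Q_b)$. By polarization,
\begin{equation}\label{info}
\sum_bs_b\big(\E\rho_{bp}\rho_{bp'}+\E\gamma_{bp}\gamma_{bp'}\big)=W_{pp'} .
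\end{equation}
Let $\xi_{ij}$ be the scores of $X_i$, and write $\xi_j$ for those of $X_{n+1}$. Set
\[
\zeta_{ib}=k_n^{-1/2}\sum_{j\in B_b}\xi_j\xi_{ij},\qquad\tau_b=k_n^{-1}\sum_{j\in B_b}\xi_j^2 .
\]
Then $\tau_b\to s_b$ in $L^2$, $\E\zeta_{ib}^4\le C$, and $\E[\zeta_{ib}\zeta_{ib'}\mid X_{n+1}]=\tau_b\mathbf 1_{\{b=b'\}}$.

Condition on all the inputs and on $(\theta_j^0)$. For $p\le d$, consider the translation
\[
\eps_i\mapsto\eps_i+\frac t{\sqrt n}\sum_b\zeta_{ib}h_{bp},\qquad
g_j\mapsto g_j-\frac t{\sqrt{k_n}}\,\xi_jh_{bp}\quad(j\in B_b),
\]
and write $\partial_p$ for the derivative in $t$. The changes in $SX_i$ and $\eps_i$ cancel. So each $Y_i$ is unchanged, and so is $\widehat Y_{n+1}$. The target moves by $-tr_n\sum_b\tau_bh_{bp}$. Hence
\begin{equation}\label{dZ}
\partial_p\ip{Z_n}{u_{p'}}=\sum_b\tau_b\ip{h_{bp}}{u_{p'}}\to W_{pp'}\quad\text{in }L^1 .
\end{equation}
By (\ref{score}) and independence, Lemma \ref{ibp} applies to $\omega=((\eps_i),(g_j))$ and this translation, with
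\[
\Lambda_p=\frac1{\sqrt n}\sum_{i,b}\zeta_{ib}\,\rho_{bp}(\eps_i)-\frac1{\sqrt{k_n}}\sum_b\sum_{j\in B_b}\xi_j\,\gamma_{bp}(g_j).
\]

\emph{Step 2: smoothing the score.} Choose centered $f_{bp},f'_{bp}\in\cF$, depending on $n$, that converge to $\rho_{bp}$ and $\gamma_{bp}$ in the respective $L^2$ spaces. Let them converge so slowly that their gradients are bounded by $\log n$. Define $\widetilde\Lambda_p$ as $\Lambda_p$, with these functions in place of the scores. The summands are orthogonal, so $\E\Lambda_p^2\le C$ and $\E(\widetilde\Lambda_p-\Lambda_p)^2\to0$. Next,
\begin{align*}
\partial_p\widetilde\Lambda_{p'}={}&\frac1n\sum_{i,b,b'}\zeta_{ib}\zeta_{ib'}\ip{\nabla f_{bp'}(\eps_i)}{h_{b'p}}\\
&+\frac1{k_n}\sum_b\sum_{j\in B_b}\xi_j^2\ip{\nabla f'_{bp'}(g_j)}{h_{bp}} .
\end{align*}
By (\ref{score}), its mean given $X_{n+1}$ is $\sum_b\tau_b(\E f_{bp'}\rho_{bp}+\E f'_{bp'}\gamma_{bp})$. Its expected conditional variance is $O(\log^2n/k_n)$. With (\ref{info}), this shows that
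\begin{equation}\label{dL}
\partial_p\widetilde\Lambda_{p'}\to W_{pp'}\quad\text{in }L^1 .
\end{equation}

\emph{Step 3: independence in the limit.} Put $U_n=TZ_n-\widetilde\Lambda$. By (\ref{dZ}) and (\ref{dL}), $\partial_pU_n\to0$ in $L^1$. Let $G\in C_c^1(\R^d)$, $y\in\R^d$ and $F=G(U_n)e^{\iota\ip y{\widetilde\Lambda}}$. Along the translation, $F$ is $C^1$, and its derivative is bounded by an integrable function of the inputs. Apply Lemma \ref{ibp} and then integrate over the conditioning. We obtain
\begin{equation}\label{stein}
\E[F\widetilde\Lambda_p]-\iota(Wy)_p\,\E F\to0 .
\end{equation}
From any subsequence, extract one along which the law of $(U_n,\widetilde\Lambda)$ converges vaguely, say to $\sigma$. Let
\[
\chi(y)=\int G(w)e^{\iota\ip yz}\,\sigma(dw,dz).
\]
As $\widetilde\Lambda$ is bounded in $L^2$, the function $\chi$ is $C^1$ and we may pass to the limit in (\ref{stein}). This gives $\nabla\chi(y)=-\chi(y)Wy$, so $\chi(y)=\chi(0)e^{-\ip{Wy}y/2}$. Since $G$ is arbitrary, $\sigma$ is the product of a measure $\nu$ and $\cN(0,W)$. As $\widetilde\Lambda$ is tight, the law of $TZ_n=U_n+\widetilde\Lambda$ converges vaguely to $\nu*\cN(0,W)$. \fin

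\begin{proposition}\label{upper}
Let $S=S_n\in\cT(\varphi,L)$, $c>1$ and $\eta>0$. From any subsequence one can extract a further one, and find a profile $q$ with $x_b=x_0c^b$, such that
\begin{equation}\label{wot}
r_n^{-2}\sum_{j\in B_b}\theta_j\otimes\theta_j\to s_bQ_b,\qquad1\le b\le M,
\end{equation}
in the weak operator topology, and $\PP\big(\tr(\cV_n-V(q))_+>\eta\big)\to0$.
\end{proposition}

\pf{} \emph{Step 1: the profile.} Consider the measure that gives mass $r_n^{-2}\|\theta_j\|^2$ to each point $j/k_n$. By (\ref{rv}), its mass on $(x,\infty)$ is at most $Lx^{1-a}+o(1)$. Along a subsequence it converges vaguely on $(0,\infty)$. Every $x$ that is not an atom of the limit is then regular. So we can choose $x_0$ and $M$ such that all the $x_b=x_0c^b$ are regular and
\[
x_0\tr\Gamma_\eps+Lx_M^{1-a}<\eta .
\]
Extract again so that (\ref{wot}) holds and $r_n^{-2}\sum_{j>x_Mk_n}\theta_j\otimes\theta_j$ has a weak limit $Q_\infty$. By Fatou's lemma the limits are trace class, and $\tr Q_\infty\le Lx_M^{1-a}$.

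Put $V'=V(q)+x_0\Gamma_\eps+Q_\infty$. The function $A\mapsto\tr A_+$ is increasing, subadditive and $1$-Lipschitz for the trace norm. It is therefore enough to prove that $\tr(\cV_n-V')_+\to0$ in probability. Let $\cV_n^\natural$ be defined as $\cV_n$, with $S^\natural$ in place of $\widetilde S_n$. Let $k(x)$ be the least integer of the grid of Definition \ref{def} that exceeds $xk_n$. Then $k(x)/k_n\to x$.

\emph{Step 2: tightness.} Let $x$ be regular and $k=k(x)$. We have
\[
\widehat S_k-S=S(\widehat\Pi_k-I)+\frac1{n_1}\sum_i\eps_i\otimes\Gamma_k^\dag X_i .
\]
By Lemma \ref{pca}, the first term has squared $\Gamma$-norm at most $(Lx^{1-a}+o_P(1))r_n^2$. Multiply the second term on the left by $I-P_d$. Given the inputs, its squared $\Gamma$-norm then has mean
\[
\tr[(I-P_d)\Gamma_\eps]\,\frac{\tr(\Gamma\Gamma_k^\dag)}{n_1}=\tr[(I-P_d)\Gamma_\eps]\,(x+o_P(1))\,r_n^2,
\]
by (\ref{iso}). Apply (\ref{oracle}) with $A=\widehat S_k$. The case $d=0$ gives $\tr\cV_n^\natural=O_P(1)$, and so $\|\cV_n-\cV_n^\natural\|_1=o_P(1)$ by Lemma \ref{ls}. Taking $x$ large and then $d$ large gives
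\begin{equation}\label{tight}
\lim_{d\to\infty}\limsup_n\PP\big(\tr[(I-P_d)\cV_n^\natural]>t\big)=0\quad\text{for all }t>0 .
\end{equation}

\emph{Step 3: one direction.} Fix a unit vector $u$ in the span of the $v_l$, and $\eta'>0$. By (\ref{J}) and (\ref{par}), there are centered $f_b\in\cF$, $1\le b\le M$, such that $w_b=\E\nabla f_b(\eps)$ satisfies
\begin{equation}\label{choice}
\E f_b(\eps)^2+\ip{Q_b(u-w_b)}{u-w_b}\le\ip{(J:Q_b)u}u+\eta' .
\end{equation}
Set also $f_0=\ip\cdot u$ and $w_0=u$. With $D=S-\bar S$, define for $0\le b\le M$
\[
z_i^b=\ip{w_b}{\bar SX_i}+f_b(Y_i-\bar SX_i)=\ip{w_b}{SX_i}+f_b(\eps_i)+\varrho_i^b,
\]
where $\varrho_i^b=f_b(\eps_i+DX_i)-f_b(\eps_i)-\ip{w_b}{DX_i}$. Write $\kappa_b=k(x_b)$ and $\kappa_{-1}=0$, and put
\[
\beta=\sum_{b=0}^M\big(\beta_{\kappa_b}(z^b)-\beta_{\kappa_{b-1}}(z^b)\big).
\]
For large $n$ we have $u\otimes\beta\in\cA$. So (\ref{oracle}) gives
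\begin{equation}\label{comp}
\ip{\cV_n^\natural u}u\le r_n^{-2}\|\Gamma^{1/2}(\beta-S^*u)\|^2 .
\end{equation}
The three terms of $z_i^b$ give a decomposition $\Gamma^{1/2}(\beta-S^*u)=T_1+T_2+T_3$, which we study term by term.

The first term is
\[
T_1=\Gamma^{1/2}\Big[\sum_b(\widehat\Pi_{\kappa_b}-\widehat\Pi_{\kappa_{b-1}})S^*w_b-S^*u\Big].
\]
By Lemma \ref{pca}, replacing each $\widehat\Pi$ by $\Pi$ changes it by $o_P(r_n)$. Since the $x_b$ are regular, (\ref{wot}) yields, in probability,
\[
r_n^{-2}\|T_1\|^2\to\sum_{b=1}^Ms_b\ip{Q_b(u-w_b)}{u-w_b}+\ip{Q_\infty u}u .
\]

For $j\le\kappa_M$, the vectors $\mathbf a_j=(\ip{X_i}{\widehat e_j})_i/(n_1\widehat\lambda_j)^{1/2}$ are orthonormal in $\R^{n_1}$. Let $E_b$ be the projection on those with $\kappa_{b-1}<j\le\kappa_b$. It depends only on the inputs. With $\mathbf f_b=(f_b(\eps_i))_i$,
\[
T_2=n_1^{-1/2}\,\Gamma^{1/2}R_{\kappa_M}\sum_b\ \sum_{\kappa_{b-1}<j\le\kappa_b}\ip{\mathbf a_j}{\mathbf f_b}\,\widehat e_j .
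\]
By (\ref{iso}), $\|T_2\|^2=(1+o_P(1))\,n_1^{-1}\sum_b\|E_b\mathbf f_b\|^2$. Given the inputs, $\|E_b\mathbf f_b\|^2$ has mean $(\kappa_b-\kappa_{b-1})\E f_b(\eps)^2$. If $f_b$ is bounded, its variance is $O(k_n)$. In general, split $f_b$ into a bounded centered function and a centered function of small variance, and bound the contribution of the latter by its mean. It follows that, in probability,
\[
r_n^{-2}\|T_2\|^2\to x_0\ip{\Gamma_\eps u}u+\sum_{b=1}^Ms_b\,\E f_b(\eps)^2 .
\]
As $T_1$ depends only on the inputs, $\ip{T_1}{T_2}$ is conditionally centered, with conditional variance $O_P(\|T_1\|^2/n)$. Hence $\ip{T_1}{T_2}=o_P(r_n^2)$.

The term $T_3$ has the form of $T_2$, with $\varrho^b$ in place of $\mathbf f_b$. Given $\bar S$ and the inputs, the $\varrho_i^b$ are independent in $i$. Their variances are at most $C\|DX_i\|^2$. Their means are at most $C\|DX_i\|^2$ in absolute value, by Taylor's formula and the definition of $w_b$. Let $t_n=\sum_i\|DX_i\|^4$. By (\ref{four}) and Lemma \ref{ls}, $t_n=O_P(n/N)=O_P(\log n)$. The conditional mean of $\|E_b\varrho^b\|^2$ is thus at most
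\[
Ct_n+C\sum_i(E_b)_{ii}\|DX_i\|^2\le Ct_n+C\sqrt{\kappa_Mt_n}=o_P(k_n).
\]
So $\|T_3\|=o_P(r_n)$.

Insert these limits in (\ref{comp}), use (\ref{choice}), and let $\eta'\to0$. We get
\begin{equation}\label{dir}
\ip{\cV_n^\natural u}u\le\ip{V'u}u+o_P(1).
\end{equation}

\emph{Step 4: all directions.} Fix $d$. Apply (\ref{dir}) on finite nets of the unit sphere of $\ran P_d$. As $\tr\cV_n^\natural=O_P(1)$, this gives $\tr[P_d(\cV_n^\natural-V')P_d]_+=o_P(1)$. For any positive trace class $A$,
\[
\|A-P_dAP_d\|_1\le2\big(\tr A\cdot\tr[(I-P_d)A]\big)^{1/2}.
\]
Apply this to $\cV_n^\natural$ and to $V'$, and let $d\to\infty$ using (\ref{tight}). \fin

\pf{ of Proposition \ref{mean}} The integrand in (\ref{V}) is bounded by $J$ and by $x^{-a}Q$, so the integral converges in trace norm. For invertible $A$ and $B$ we have $A:B=(A^{-1}+B^{-1})^{-1}$, hence
\[
A:(x^{-a}B)=A^{1/2}\big(I+x^aA^{1/2}B^{-1}A^{1/2}\big)^{-1}A^{1/2}.
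\]
Since $\int_0^\infty(1+x^a/t)^{-1}dx=t^{1/a}(\pi/a)/\sin(\pi/a)$, the formula follows in this case from the spectral theorem. Take $A=J+\eta I$ and $B=Q+\eta I$, and let $\eta\downarrow0$. By (\ref{par}) the integrands decrease to $J:(x^{-a}Q)$, and dominated convergence applies.

Next, $J:(tQ)$ lies between $\min(1,t)(J:Q)$ and $\max(1,t)(J:Q)$. So $V=0$ if and only if $J:Q=0$. By (\ref{add}), $\ran(J:Q)^{1/2}=\ran J^{1/2}\cap\ran Q^{1/2}$. \fin

\pf{ of Theorem \ref{TH1}} Take any sequence $S_n\in\cL(\varphi,Q,L)$ and apply Proposition \ref{upper}. By (\ref{class}), (\ref{rv}) and (\ref{wot}), $Q_b\le x_{b-1}^{-a}Q$. So $q(x)\le c^ax^{-a}Q$ and $V(q)\le c^aV$. Along the extracted subsequence, with probability tending to one,
\[
\tr(\cV_n-V)_+\le\eta+(c^a-1)\tr V .
\]
The sequence, the initial subsequence, $c$ and $\eta$ are arbitrary, so the first claim follows. If $J=0$, then $V(q)=0$ for every profile, which gives the second. \fin

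\pf{ of Theorem \ref{TH3}} By Lemma \ref{factor}, it is enough to show that $(Z_n)$ has the factor $V$ under $\PP_{\mu'}$. Consider the profiles with $x_b=x_0c^b$ and $Q_b=(cx_b)^{-a}Q$. On $(x_0,x_M]$ they satisfy $c^{-2a}x^{-a}Q\le q(x)\le x^{-a}Q$. So there is a sequence $q_l$ of such profiles with $V(q_l)\to V$ in trace norm. By martingale convergence, there are also probabilities $\mu_l\to\mu'$ in total variation whose densities with respect to $\mu$ depend only on $\theta_1,\dots,\theta_l$.

Fix $l$. For large $n$, the blocks of $q_l$ contain no index $j\le l$, and $n\varphi(j)\ge(cx_b)^{-a}$ on $B_b$ by (\ref{rv}). Under $\mu_l$, each $\theta_j$ with $j\in B_b$ can then be written as the sum of an $\cN(0,Q_b/n)$ element and an independent Gaussian element. Proposition \ref{lower} shows that $(Z_n)$ has the factor $V(q_l)$ under $\PP_{\mu_l}$.

Let $\sigma$ be a vague limit point of the laws of $TZ_n$ under $\PP_{\mu'}$. Along a further subsequence, the laws under $\PP_{\mu_l}$ converge vaguely to a measure $\sigma_l=\cN(0,TV(q_l)T^*)*\nu_l$. The total variation distance from $\sigma_l$ to $\sigma$ is at most that from $\mu_l$ to $\mu'$. If $\nu$ is a vague limit point of $(\nu_l)$, it follows that $\sigma=\cN(0,TVT^*)*\nu$. \fin

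\pf{ of Theorem \ref{TH2}} Put $\Psi(A)=\E\ell(\cG_A)$. By Anderson's inequality, $\Psi$ is increasing. Since $A\le B+(A-B)_+$ and $\ell$ is bounded and uniformly continuous,
\begin{equation}\label{mod}
\Psi(A)\le\Psi(B)+\varpi\big(\tr(A-B)_+\big),
\end{equation}
where $\varpi$ is bounded, increasing and tends to $0$ at $0$. When $X$ is Gaussian, the risk of $\widetilde Y_{n+1}$ at $S$ is $\E_S\Psi(\cV_n)$.

In case (i), the upper bound follows from (\ref{mod}) and Theorem \ref{TH1}. The lower bound is Theorem \ref{TH3}(ii) with $\mu'=\mu(\cdot\mid\mathcal C)$.

For the upper bound in case (ii), take $S_n\in\cE(\varphi,L)$ and apply Proposition \ref{upper}. By (\ref{rv}), (\ref{wot}) and Fatou's lemma, $\sum_bx_{b-1}^{a-1}s_b\tr Q_b\le L$. So the profile $q'=c^{1-a}q$ satisfies the constraint in (ii), and $V(q)\le c^{a-1}V(q')$. Splitting the integral at $x=1$ shows that $\tr V(q')\le\tr J+L$. Along the extracted subsequence, the upper limit of the risk is therefore at most
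\[
\Psi(V(q'))+\varpi\big(\eta+(c^{a-1}-1)(\tr J+L)\big).
\]
Bound the first term by the supremum in (ii), then let $c\downarrow1$ and $\eta\downarrow0$.

For the lower bound, let $q$ satisfy the constraint strictly. Use the prior of Proposition \ref{lower} with $\theta^0_j=0$. By (\ref{rv}) and Chebyshev's inequality,
\[
\sum_j\frac{\|\theta_j\|^2}{j\varphi(j)}\to\int_0^\infty x^{a-1}\tr q(x)\,dx<L\quad\text{in probability}.
\]
So the prior mass of $\cE(\varphi,L)$ tends to one. As $\ell$ is bounded, Proposition \ref{lower} and Lemma \ref{factor} show that the lower limit of the minimax risk is at least $\Psi(V(q))$. If the constraint is an equality, apply this to $tq$ with $t\uparrow1$, and use $V(tq)\ge tV(q)$ and (\ref{mod}). \fin

\pf{ of Theorem \ref{TH4}} By Lemma \ref{typical} and Theorem \ref{TH1}, $\tr(\cV_n-V)_+\to0$ in $\PP_{\mu'}$-probability. Let $Z_n$ be the normalized error of $\widetilde Y_{n+1}$. Given $S$ and the sample, it is centered with covariance $\cV_n$. By Jensen's inequality, for all $d\ge0$ and $t>0$,
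\begin{align*}
\limsup_n\E\min\big(t,\|(I-P_d)Z_n\|^2\big)&\le\limsup_n\E\min\big(t,\tr[(I-P_d)\cV_n]\big)\\
&\le\tr[(I-P_d)V].
\end{align*}
So $(Z_n)$ is tight in $H$, and each limit point $Z$ satisfies $\E\|Z\|^2\le\tr V$. By Theorem \ref{TH3}, $Z$ has the law of $\cG_V+Z'$ with $Z'$ independent of $\cG_V$. Hence $\E\|Z\|^2=\tr V+\E\|Z'\|^2$, which forces $Z'=0$. \fin

\section*{References}
\small
\begin{description}\itemsep0pt
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.
\item Anderson, W.N. and Trapp, G.E. (1975). Shorted operators II. \emph{SIAM J. Appl. Math.} 28.
\item Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge.
\item Bogachev, V.I. (2010). \emph{Differentiable Measures and the Malliavin Calculus}. AMS.
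\item Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probab. Theory Related Fields} 138.
\item Chen, J., Li, W. and Sanz-Alonso, D. (2026). Adaptive Bayesian learning of linear operators. arXiv:2612.14302.
\item Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.
\item Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. \emph{Bernoulli} 19. arXiv:0910.3070.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74.
\item Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. \emph{Bernoulli} 30.
\item Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. \emph{Ann. Statist.} 24.
\item Efromovich, S. and Pinsker, M.S. (1984). A learning algorithm for nonparametric filtering. \emph{Autom. Remote Control} 45.
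\item Fillmore, P.A. and Williams, J.P. (1971). On operator ranges. \emph{Adv. Math.} 7.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14.
\item Huber, P.J. (1981). \emph{Robust Statistics}. Wiley.
\item Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. \emph{J. Multivariate Anal.} 163.
\item Kubo, F. and Ando, T. (1980). Means of positive linear operators. \emph{Math. Ann.} 246.
\item Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. \emph{J. Multivariate Anal.} 140.
\item Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
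\item Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39.
\item Mollenhauer, M., M\"ucke, N. and Sullivan, T.J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738.
\item Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38.
\item Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.} 83.
\item Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\item Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge.
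\item Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.
\end{description}

\end{document}
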